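\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\eps}{\varepsilon}
\newcommand\ind[1]{\mathbf{1}_{\{#1\}}}

\begin{document}

\title{\bf How Many Workers Does an Adaptive Sequential Test Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The adaptive sequential probability ratio test (Ada-SPRT) minimizes the Bayes risk of a binary labeling task by choosing each worker from a pool. We ask what is lost when only the best set of $k$ workers is kept. We consider non-truncated tests and finite pools of reusable workers whose responses are conditionally independent with known distributions. Let $c$ be the cost of a response and $L=\log(1/c)$. For all sufficiently small $c$ and all $k\geq2$, we show that the worst-case relative loss in Bayes risk is of order $\min\{1/k,\,L/k^2\}$, up to a factor $\log^3(kL)$. The upper bound holds for every pool and every prior. The lower bound uses equal priors and workers with finitely many possible responses. For two-coin workers we prove the lower bound $k^{-1-o(1)}$ when $c\leq\exp(-k^4)$, using a very unbalanced prior. For each fixed prior we also obtain a bound $O(k^{-1/2})$ that does not depend on $c$. In particular, the classical fact that two workers are asymptotically enough does not hold uniformly over pools, although a number of workers depending only on the tolerance and the prior is always enough.
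\end{abstract}

\section{Introduction}

A crowdsourcing platform offers a requestor many workers, who differ in the kinds of mistakes they make. For a single object with true label $\theta\in\{0,1\}$, the requestor faces the testing problem
\begin{equation}\label{eq:test}
H_0:\theta=0\quad\mbox{against}\quad H_1:\theta=1,
\end{equation}
and pays a cost $c$ for each response. \citet{Li17} characterized the Bayes solution, which they call the Ada-SPRT. It picks the next worker as a function of the log-likelihood ratio and stops when this ratio reaches a boundary. Their theory does not restrict the range of the selection function, so the optimal test may call on every worker in the pool.

In practice each worker has to be recruited and kept available. It is therefore natural to ask how far the structure theorem can be strengthened: is there always a nearly optimal test that uses only a few workers? Two answers are known, and they are far apart.
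\begin{enumerate}
\item If the pool is fixed and $c\to0$, two workers are enough. One keeps the worker with the largest Kullback--Leibler information under each hypothesis \citep{Chernoff59}.
\item If exact optimality is required, all workers may be needed. \citet{Li26} prove this in a closely related formulation.
\end{enumerate}
Neither answer says how many workers are needed for a given cost and a given tolerance, which is the non-asymptotic setting that the Ada-SPRT was designed for. Discretizing the posterior and keeping one worker per grid point gives a loss of order $k^{-2}$ at each step. These losses add up over the steps, and the resulting bound on the relative loss is $O(1/(ck^2))$. It says nothing until $k$ exceeds $c^{-1/2}$.

We determine the correct order for non-truncated tests, up to logarithmic factors. Write $L=\log(1/c)$ and suppose that $c\leq1/3$.
\begin{enumerate}
\item For every finite pool, every prior and every $k\geq2$, some $k$ workers have relative loss at most a constant times $\log^3(kL)\min\{1/k,L/k^2\}$.
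\item For every sufficiently small $c$ and every $k$, there is a pool in which any $k$ workers have relative loss at least a constant times $\min\{1/k,L/k^2\}$. Here the priors are equal and the workers have more than two possible responses.
\item The exponent of $1/k$ cannot be improved even for two-coin workers. If $c\leq\exp(-k^4)$, there are a two-coin pool and a very unbalanced prior with relative loss at least $k^{-1-o(1)}$.
\item For a fixed prior, the relative loss is $O(k^{-1/2})$ uniformly in the pool and in $c$.
\end{enumerate}
Thus, for small $c$ and small $\eps$, the number of workers needed in the worst case for relative loss $\eps$ is
\[
\min\big\{1/\eps,\ \sqrt{\log(1/c)/\eps}\,\big\},
\]
up to powers of $\log(1/\eps)$ and $\log\log(1/c)$. The size of the pool plays no role.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets up the problem. Section~\ref{sec:main} states the results, and Section~\ref{sec:disc} lists what remains open. The proofs are in the supplement that follows the references.

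\section{Related Works}\label{sec:related}

Sequential testing begins with \citet{Wald45}. \citet{Bradt56} observed that exactly optimal designs become very complicated once several experiments are available. \citet{Li17} describe these designs for truncated and non-truncated tests and compute them by dynamic programming. Their simulations with fifty workers show a clear advantage over Chernoff's two-worker rule at small truncation lengths. Earlier work on the number of experiments that a design needs falls into three groups.

\begin{enumerate}
\item[1)] \emph{Asymptotics for a fixed pool.} The theory of \citet{Chernoff59} was refined by \citet{Keener84} and \citet{Naghshvar13}, among others. \citet{Peng26} study the cost of deleting one experiment from a fixed menu when there are several hypotheses and the error level tends to zero. The remainder terms in this literature depend on the pool. Our upper bounds are uniform over pools, and our lower bounds show that the two-worker conclusion cannot be made uniform.

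\item[2)] \emph{Exact versus asymptotic optimality.} The closest work is \citet{Li26}. They consider binary sources with individual prices and delays, and tests that stop at a given posterior threshold. They show that an optimal policy may use every source and that the best single source can be arbitrarily poor. They also show that two sources are asymptotically optimal for each fixed pool, with a remainder of sharp order. For the Bayes risk with a common price, we give the worst-case trade-off over the whole range between two workers and all of them. We are not aware of an earlier result of this kind.

\item[3)] \emph{Support bounds for static designs.} Convexity arguments bound the support of optimal regression designs \citep{Elfving52} and the number of distinct quantizers needed for the best error exponent \citep{Tsitsiklis88}. There the criterion depends on finitely many linear functionals of the design. A sequential Bayes risk depends on the whole distribution of each worker's likelihood ratio and on the states at which the worker is used. Our main task is to find a short list of functionals to which Carath\'eodory's theorem can be applied.
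\end{enumerate}

Several of our tools are borrowed. Writing a concave function as a mixture of elementary Bayes risks is standard \citep[see][]{Liese06}. Smoothing a subsolution of a Bellman equation by averaging its translates follows \citet{Krylov00}. Our stopping times are a discrete version of the filling scheme \citep{Rost71}. The two-coin example uses the digit encoding familiar from subset-sum reductions and the volume bound for quantization \citep{Graf00}.

\section{Model and Problem Setup}\label{sec:model}

We follow the notation of \citet{Li17}. The pool is a finite set $I$. Given $\theta$ and the past, a query to worker $\delta\in I$ returns a response with known density $f_{\theta,\delta}$ with respect to some $\sigma$-finite measure. A worker may be queried any number of times. A design $(J,N,D)$ consists of a selection rule $J$, which chooses the $n$-th worker $\delta_n$, a stopping time $N\geq0$ and a decision $D\in\{0,1\}$. Designs may be randomized. We write $\P_\theta$ and $\E_\theta$ for probability and expectation given $\theta$, and require $\E_0N$ and $\E_1N$ to be finite. The log-likelihood ratio of $H_1$ to $H_0$ after $n$ responses is $l_n$.

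For a prior $\pi=(\pi_0,\pi_1)$ with positive entries, the Bayes risk is
\[
\mathbf R(J,N,D)=\pi_0\P_0(D=1)+\pi_1\P_1(D=0)+c\{\pi_0\E_0N+\pi_1\E_1N\}.
\]
Throughout, $0<c\leq1/3$, so that $L=\log(1/c)>1$. For $S\subset I$, let $R(S)$ be the infimum of the risk over designs that query only workers in $S$. Thus $R(I)$ is the risk of the non-truncated Ada-SPRT. The \emph{relative loss} from keeping $k$ workers is
\begin{equation}\label{eq:rho}
\rho_k(I,\pi,c)=1-\frac{R(I)}{\min_{S\subset I,\,|S|\leq k}R(S)}.
\end{equation}
We have $\rho_k\leq\eps$ exactly when some $k$ workers achieve risk at most $R(I)/(1-\eps)$. The set $S$ may depend on $I$, $\pi$ and $c$, but it is fixed before any response is seen.

\subsection{Applications to crowdsourcing}

In the two-coin model \citep{Dawid79}, a response is a label in $\{0,1\}$. Worker $\delta$ is correct with probability $\tau^\delta_{00}$ when $\theta=0$ and with probability $\tau^\delta_{11}$ when $\theta=1$. The general model also covers workers who may skip an object or attach a confidence score to their label.

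\section{Optimal Number of Workers}\label{sec:main}

\subsection{Upper Bounds for Every Pool}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for every finite pool $I$, every prior $\pi$, every $c\leq1/3$ and every $k\geq2$,
\[
\rho_k(I,\pi,c)\leq C\log^3(kL)\,\min\Big\{\frac1k,\ \frac{L}{k^2}\Big\}.
\]
\end{theorem}

No moment or absolute continuity condition is placed on the workers. The proof, in Section~\ref{sec:pf-upper}, starts from a nearly optimal design for the full pool. It reweights the workers so that most weights vanish while a list of linear functionals is preserved. Such a list controls the value function of the surviving workers only if that function is smooth. We smooth it by giving the requestor a free auxiliary observation.

A stronger auxiliary observation shortens the list but changes the value more. The change is small on average if the observation is given at a time when $l_n$ is well spread out. We therefore increase its strength in stages, each time waiting until $l_n$ has spread. During the wait, $l_n$ is confined to a small set, and this keeps the list short.

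When $L>k$, the bound depends on $c$ only through $\log\log(1/c)$. This dependence can be removed at the price of a weaker power of $k$.

\begin{theorem}\label{thm:uniform}
For every prior $\pi$ there is a constant $C_\pi$ such that $\rho_k(I,\pi,c)\leq C_\pi k^{-1/2}$ for every finite pool $I$, every $c\leq1/3$ and every $k\geq1$.
\end{theorem}

\subsection{A Nearly Matching Lower Bound}

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,C>0$ with the following property. For every $c\leq c_0$ and every $k\geq1$ there is a pool $I$ of $2k+1$ workers, each with finitely many possible responses, such that for $\pi_0=\pi_1=1/2$,
\[
\rho_k(I,\pi,c)\geq\frac1C\min\Big\{\frac1k,\ \frac L{k^2}\Big\}.
\]
\end{theorem}

One worker in this pool supplies a random amount of evidence. Each of the others is the most economical way to finish the task after one particular report. Taking $k=2$ shows that, however small $c$ is, there is a pool in which the best pair of workers loses a fixed fraction of the risk.

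\begin{remark}
Some responses in this example rule out $H_1$. This is not essential. Replace each response, with a small probability, by a uniformly random one. No $R(S)$ decreases, and the risk of a nearly optimal design with bounded $N$ changes by an arbitrarily small amount. So Theorem~\ref{thm:lower} also holds for pools in which all Kullback--Leibler numbers are finite.
\end{remark}

\subsection{Two-Coin Workers}

A two-coin worker cannot spread the posterior over many values in one step, so the previous example is not available. The exponent nevertheless stays the same.

\begin{theorem}\label{thm:coin}
For every $\eta>0$ there is $k_0$ with the following property. For every $k\geq k_0$ and every $c\leq\exp(-k^4)$ there are a finite pool $I$ of two-coin workers, with all $\tau^\delta_{00},\tau^\delta_{11}\in(0,1)$, and a prior $\pi$ such that
\[
\rho_k(I,\pi,c)\geq k^{-1-\eta}.
\]
\end{theorem}

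Together with Theorem~\ref{thm:upper}, this shows that at $c=\exp(-k^4)$ the worst relative loss over two-coin pools and priors is $k^{-1+o(1)}$. The workers in the example are the nodes of a tree, and an economical test must collect one positive label from each node of some branch. The numbers of negative labels seen along the way determine which branch is best.

\begin{remark}
The example has $\pi_0/\pi_1\leq\sqrt c$ and workers who rarely answer $1$. It limits what a general theorem can say and is not meant to describe a typical crowd.
\end{remark}

\begin{remark}
For each $S$, the minimal risk under the constraint $N\leq T$ converges to $R(S)$ as $T\to\infty$ \citep[compare][Theorem~3]{Li17}. Hence both lower bounds, divided by two, hold for truncated tests when $T$ is large enough.
\end{remark}

\section{Discussions}\label{sec:disc}

For small $c$, we have determined the worst-case loss from restricting the non-truncated Ada-SPRT to $k$ workers, up to a factor $\log^3(kL)$. Up to that factor, the loss decreases like $1/k$ until $k$ reaches $\log(1/c)$, and like $\log(1/c)/k^2$ afterwards.

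Three questions remain. First, we do not know whether the logarithmic factor is needed. For equal priors, if the supremum over all $c$ is taken first, our results only place the loss between the orders $k^{-1}$ and $k^{-1/2}$. Second, for two-coin pools we have matched the upper bound only when $c$ is very small and the prior is unbalanced. Third, our upper bounds do not cover truncated tests, whose value functions depend on the number of responses left.

\clearpage
\appendix
\begin{center}
{\LARGE\bf Supplement to How Many Workers Does an Adaptive Sequential Test Need?}
\end{center}
\medskip

Section~\ref{sec:proofs} proves Theorems~\ref{thm:upper}--\ref{thm:coin}. The lemmas stated there are proved in Section~\ref{sec:lemmas}. The letter $C$ denotes an absolute constant that may change from line to line. We use several times the elementary inequality
\begin{equation}\label{eq:elem}
e^z-1-z\geq\tfrac13\min\{|z|,z^2\},\qquad z\in\mathbb R.
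\end{equation}

\section{Proofs of Technical Results}\label{sec:proofs}

\subsection{Preliminaries}\label{sec:prelim}

For $S\subset I$ and $x,y\geq0$, define
\[
W_S(x,y)=\inf\Big[x\pi_0\{\P_0(D=1)+c\E_0N\}+y\pi_1\{\P_1(D=0)+c\E_1N\}\Big],
\]
where the infimum is over designs that use only $S$. Put
\[
g(x,y)=\min(\pi_0x,\pi_1y),\qquad \chi(x,y)=c(\pi_0x+\pi_1y),\qquad \phi_z(x,y)=\min(e^{z_+}x,\,e^{z_-}y),
\]
with $z_\pm=\max(\pm z,0)$. The function $\phi_z$ is linear on each side of the ray $y=e^zx$. It satisfies $\phi_z(1,1)=1$ and $\phi_z(x,y)\leq\max(x,y)$. For a function $V$ that is homogeneous of degree one, let
\[
\Delta_\delta V(x,y)=V(x,y)-\int V(xf_{0,\delta},\,yf_{1,\delta}).
\]
This is nonnegative when $V$ is concave. Let $\Theta$ be the closed interval with center $\log(\pi_0/\pi_1)$ and half-length $\log((1-c)/c)$. Its length is at most $2L$, and $g\leq\chi$ whenever $\log(y/x)\notin\Theta$.

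\begin{lemma}\label{lem:value}
We have $W_S\leq g$, and $\Delta_\delta W_S\leq\chi$ for all $\delta\in S$. Moreover $W_S=\int\phi_z\,m(dz)$ for a positive measure $m$ on $\Theta$ of total mass $R(S)$.
\end{lemma}

A \emph{$w$-cell} is an interval $[iw,(i+1)w)$ with $i\in\mathbb Z$. Let $\mathcal P_q$ be the span of the $2q$ functions $z^i$ and $z^ie^{-|z|}$, $0\leq i<q$.

\begin{lemma}\label{lem:smooth}
Let $W=W_S$ and $m$ be as in Lemma~\ref{lem:value}. For every $w>0$ and integer $q\geq1$ there is a function $W^w=\int\phi_z\,u(z)\,dz$, with $u\geq0$, that has the following properties.
\begin{enumerate}
\item[(i)] $W^w\leq W$, and $\Delta_\delta W^w\leq\chi$ for all $\delta\in S$. In particular $\int u\leq R(S)$.
\item[(ii)] If $x,y>0$, $x+y=2$ and $l=\log(y/x)$, then
\[
(W-W^w)(x,y)\leq14\min(1,w)\,m([l-7w,l+7w]).
\]
\item[(iii)] The density $u$ vanishes at distance more than $7w$ from $\Theta$. On each $w$-cell it is uniformly within $C2^{-q}R(S)/w$ of some member of $\mathcal P_q$.
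\end{enumerate}
\end{lemma}

\paragraph{A reference design.} Fix a design for the full pool, with risk $R'$, such that $N$ is bounded and $l_n\in\Theta$ for $n<N$. We can make $R'$ arbitrarily close to $R(I)$. Indeed, stopping as soon as $l_n\notin\Theta$ does not increase the risk, because $g\leq\chi$ there. Truncation at $T$ increases the risk by at most $\max_\theta\P_\theta(N>T)$.

Let $\Q=(\P_0+\P_1)/2$. Let $Y_n=(Y_n^0,Y_n^1)$ be the densities of $\P_0$ and $\P_1$ with respect to $\Q$ on the history $\mathcal F_n$, which includes any randomization. Then $Y_0=(1,1)$, $Y_n^0+Y_n^1=2$ and $l_n=\log(Y^1_n/Y^0_n)$. For homogeneous $V$,
\begin{equation}\label{eq:drift}
\E_\Q[V(Y_{n+1})\mid\mathcal F_n]=V(Y_n)-\Delta_{\delta_{n+1}}V(Y_n)\quad\mbox{on }\{n<N\}.
\end{equation}
Also
\begin{equation}\label{eq:risk}
R'\geq\E_\Q\,g(Y_N)+\E_\Q\sum_{n<N}\chi(Y_n).
\end{equation}

A \emph{stage} is a pair of stopping times $\sigma\leq\sigma'\leq N$. For a given stage, define
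\[
F_\delta(z)=\E_\Q\sum_{\sigma\leq n<\sigma'}\ind{\delta_{n+1}=\delta}\Delta_\delta\phi_z(Y_n),\qquad
\beta_\delta=\E_\Q\sum_{\sigma\leq n<\sigma'}\ind{\delta_{n+1}=\delta}\,\chi(Y_n).
\]
Each $F_\delta$ is nonnegative. By \eqref{eq:drift}, $\phi_z(Y_n)$ is a nonnegative supermartingale that starts at $1$, and
\begin{equation}\label{eq:F}
F(z):=\sum_\delta F_\delta(z)=\E_\Q[\phi_z(Y_\sigma)-\phi_z(Y_{\sigma'})]\leq1.
\end{equation}

\paragraph{Reweighting.} Suppose that a vector in $\mathbb R^d$ is attached to each worker. By Carath\'eodory's theorem for cones, the sum of these vectors equals a combination of them with weights $t_\delta\geq0$, of which at most $d$ are nonzero. We say that $t$ \emph{preserves} the $d$ coordinates, and we write $F^t=\sum_\delta t_\delta F_\delta$.

Let $S$ contain the support of $t$, and let $u$ be given by Lemma~\ref{lem:smooth}. If $t$ preserves $\beta_\delta$, then part (i) gives
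\begin{equation}\label{eq:cost}
\int F^tu\leq\sum_\delta t_\delta\beta_\delta=\sum_\delta\beta_\delta .
\end{equation}
Suppose also that $t$ preserves the $2q$ \emph{moments} of a $w$-cell $K$, meaning the integrals over $K$ of $F_\delta$ against the functions spanning $\mathcal P_q$. Then $\int_KF^t=\int_KF\leq w$, and part (iii) gives
\begin{equation}\label{eq:cell}
\Big|\int_K(F-F^t)u\Big|\leq\frac{C2^{-q}R(S)}{w}\int_K(F+F^t)\leq C2^{-q}R(S).
\end{equation}
The quantities to be preserved will never depend on $S$. So we may choose $t$ first, then $S$, and only then $W_S$ and $u$.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pf-upper}

\begin{lemma}\label{lem:fill}
Let $\sigma\leq N$ be a stopping time, and let $w,\lambda>0$. There is a randomized stopping time $\sigma'$ with $\sigma\leq\sigma'\leq N$ such that
\[
\Q(\sigma'<N,\ l_{\sigma'}\in K)\leq\lambda\quad\mbox{for every $w$-cell }K,
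\]
and such that, almost surely, for $\sigma\leq n<\sigma'$ the point $l_n$ lies in a cell for which equality holds.
\end{lemma}

\paragraph{Step 1: the stages.} Fix $\eps\in(0,1/2]$. Put $w_j=2^j\eps$, and let $r$ be the first index with $w_r\geq L$, so that $w_r<2L$. Set $\sigma_0=0$. For $j<r$, obtain $\sigma_{j+1}$ from $\sigma_j$ by Lemma~\ref{lem:fill}, with $w=w_j$ and $\lambda=\lambda_j:=\eps/\min(1,w_j)$. Call a $w_j$-cell \emph{active} in stage $j$ if equality holds for it. Set $\sigma_{r+1}=N$, and call a $w_r$-cell active in stage $r$ if it meets $\Theta$.

Every query of stage $j$ is made from an active cell. The number $n_j$ of active cells satisfies $n_r\leq4$ and
\[
n_j\leq\min\Big\{\frac{\min(1,w_j)}{\eps},\ \frac{6L}{w_j}\Big\}\quad\mbox{for }j<r.
\]
The first bound holds because the total probability is at most one, and the second because active cells meet $\Theta$. Summing gives
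\begin{equation}\label{eq:count}
\sum_{j=0}^r n_j\leq C\min\big\{(r+1)/\eps,\ \sqrt{L/\eps}\,\big\}.
\end{equation}

\paragraph{Step 2: the weights in one stage.} Consider the stage $(\sigma,\sigma')=(\sigma_j,\sigma_{j+1})$. Let $\Theta'$ be $\Theta$ extended by $14L$ on each side, so that its length is at most $30L$. Put
\[
q=\lceil2\log_2(1/\eps)\rceil,\qquad M=\big\lceil\min\{1/\eps,\sqrt{L/\eps}\}\big\rceil .
\]
Cut $\Theta'$ at $M$ equally spaced points, at the $(i/M)$-quantiles of $l_{\sigma'}$ under $\Q$, at $0$, and at the endpoints of the active cells. This gives at most $C(M+n_j)$ open pieces. Each piece $(z_1,z_2)$ satisfies
\begin{equation}\label{eq:piece}
\min(1,z_2-z_1)\,\Q(z_1<l_{\sigma'}<z_2)\leq\min\{1/M,\,30L/M^2\}\leq30\eps .
\end{equation}
Choose weights $t$ that preserve the following quantities:
\begin{enumerate}
\item[(a)] the cost $\beta_\delta$;
\item[(b)] the $2q$ moments of every active cell;
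\item[(c)] for every piece outside the active cells, the value of $F_\delta$ at the endpoint farther from $0$, and its one-sided derivative there, taken from within the piece.
\end{enumerate}
At most $C(qn_j+M)$ weights are nonzero. We claim that
\begin{equation}\label{eq:gap}
F^t\geq F-60\eps\quad\mbox{on every piece outside the active cells.}
\end{equation}

By symmetry, assume that the piece is $(z_1,z_2)\subset(0,\infty)$. Use the variable $s=e^z$, so that $\phi_z(x,y)=\min(sx,y)$. No query of this stage is made from the piece. Hence each term $\phi_z(Y_n)$ in $F_\delta$ is affine in $s$ on the piece, while the integral subtracted from it is concave in $s$. So each $F_\delta$ is convex in $s$ there. It is also Lipschitz in $s$, so the derivatives in (c) exist and are finite. It follows that $F^t$ lies above its tangent at $e^{z_2}$, which by (c) is also the tangent of $F$.

By \eqref{eq:F}, $F$ is a concave function of $s$ minus the function $H(s)=\E_\Q\min(sY^0_{\sigma'},Y^1_{\sigma'})$. Therefore $F$ exceeds its tangent by at most the gap between $H$ and the tangent of $H$. This gap equals
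\[
\E_\Q\big[Y^1_{\sigma'}(1-e^{z-l_{\sigma'}});\ z<l_{\sigma'}<z_2\big],
\]
which is at most $60\eps$ by \eqref{eq:piece}. This proves \eqref{eq:gap}.

\paragraph{Step 3: the risk of the surviving workers.} Let $S$ be the union of the supports of the weights over all stages. Write $W=W_S$ and $R=R(S)$. Let $W_j=W^{w_j}$, with density $u_j$. In stage $j$, apply \eqref{eq:cell} on the active cells, noting that $n_j2^{-q}\leq2\eps$. Apply \eqref{eq:gap} on the rest of $\Theta'$, and then apply \eqref{eq:cost}. Since $u_j$ vanishes outside $\Theta'$, we get
\begin{equation}\label{eq:stage}
\E_\Q[W_j(Y_{\sigma_j})-W_j(Y_{\sigma_{j+1}})]=\int Fu_j\leq\E_\Q\sum_{\sigma_j\leq n<\sigma_{j+1}}\chi(Y_n)+C\eps R .
\end{equation}
The difference on the left vanishes on $\{\sigma_j=N\}$, and $W_j\leq W$. So replacing $W_j$ by $W$ increases the left side by at most
\[
\E_\Q[(W-W_j)(Y_{\sigma_j});\ \sigma_j<N]\leq14\min(1,w_j)\int\Q(\sigma_j<N,\ |l_{\sigma_j}-z|\leq7w_j)\,m(dz).
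\]
For $j=0$ this is at most $14\eps R$. For $j\geq1$, an interval of length $14w_j$ meets at most $30$ of the $w_{j-1}$-cells. The probability is then at most $30\lambda_{j-1}$, and the whole expression is at most $C\eps R$.

We now sum \eqref{eq:stage} over $j$, with $W$ in place of $W_j$. The left side telescopes to $R-\E_\Q W(Y_N)$. Using $W\leq g$ and \eqref{eq:risk}, we obtain
\begin{equation}\label{eq:final}
R\leq R'+C(r+1)\eps R .
\end{equation}

\paragraph{Step 4: the choice of $\eps$.} Both $q$ and $r+1$ are at most $C\log(2L/\eps)$. By \eqref{eq:count},
\[
|S|\leq C\min\big\{\eps^{-1}\log^2(2L/\eps),\ \sqrt{L/\eps}\,\log(2L/\eps)\big\}.
\]
Take $\eps=C_1\log^2(kL)\min\{1/k,L/k^2\}$ with a large absolute constant $C_1$. If $\eps>1/2$, the theorem is trivial because $\rho_k\leq1$. Otherwise, since $\eps\geq k^{-2}$, we have $\log(2L/\eps)\leq3\log(kL)$, and so $|S|\leq k$. Now \eqref{eq:final} gives
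\[
1-\frac{R'}{\min_{|S|\leq k}R(S)}\leq C\eps\log(kL).
\]
Letting $R'$ tend to $R(I)$ completes the proof.

\subsection{Proof of Theorem~\ref{thm:uniform}}

Fix $\eps\in(0,1/2]$ and use the single stage $(0,N)$. By \eqref{eq:F}, $F$ is nonincreasing on $[0,\infty)$, with values in $[0,1]$. Let $z_0$ be the smallest multiple of $\eps$ with $e^{-z_0}\leq\eps\min(\pi_0,\pi_1)$. We describe the treatment of the half-line $(z_0,\infty)$. The half-line $(-\infty,-z_0)$ is treated in the same way, with the hypotheses exchanged.

Define
\[
\kappa_\delta(v)=\min(e^v,1)-\int\min(e^vf_{0,\delta},f_{1,\delta}).
\]
This equals $\int(e^vf_{0,\delta}-f_{1,\delta})_+$ for $v\leq0$ and $\int(f_{1,\delta}-e^vf_{0,\delta})_+$ for $v\geq0$. So $\kappa_\delta$ is continuous, nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. With $l=\log(y/x)$ we have $\Delta_\delta\phi_z(x,y)=ye^{z_-}\kappa_\delta(z-l)$. Hence
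\begin{equation}\label{eq:Fk}
F_\delta(z)=\E_1\sum_{n<N}\ind{\delta_{n+1}=\delta}\kappa_\delta(z-l_n),\qquad z\geq0.
\end{equation}
For $V=\int\phi_z\,u(z)\,dz$, the inequality $\Delta_\delta V\leq\chi$ at states with $x,y>0$ reads
\begin{equation}\label{eq:feas}
\int e^{z_-}\kappa_\delta(z-l)u(z)\,dz\leq c(\pi_0e^{-l}+\pi_1),\qquad l\in\mathbb R.
\end{equation}

\paragraph{Step 1: the choice of $S$.} Let $\vartheta(w)=\max_\delta w^{-1}\int_{-w}^w\kappa_\delta$, which is continuous on $(0,\infty)$. Choose $w$ with $\vartheta(w)\E_1N=1/\eps$ if there is one. Otherwise, set $w=0$ if the product is always below $1/\eps$, and $w=\infty$ if it is always above.

If $0<w<\infty$, let $\delta^*$ attain the maximum in $\vartheta(w)$. If $w=\infty$, let $\delta^*$ attain it for arbitrarily large arguments, which is possible because $I$ is finite.

For $w<\infty$, let $\bar F_\delta(z)$ be the average of $F_\delta$ over $[z,z+w]$, with $\bar F_\delta=F_\delta$ if $w=0$. The monotonicity of $\kappa_\delta$ on each half-line shows that its total variation is at most $2\kappa_\delta(0)\leq\vartheta(0+)$, and that
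\[
\int|\kappa_\delta(v+w)-\kappa_\delta(v)|\,dv\leq2\int_{-w}^w\kappa_\delta .
\]
By \eqref{eq:Fk}, the total variations of the $\bar F_\delta$ on $[z_0,\infty)$ therefore add up to at most $2/\eps$. Divide this half-line into at most $C\eps^{-2}$ intervals, on each of which they add up to at most $\eps$.

Choose weights $t$ that preserve the following quantities:
\begin{enumerate}
\item[(a)] the cost $\beta_\delta$;
\item[(b)] the $2q$ moments of every $\eps$-cell in $[-z_0,z_0]$, where $q=\lceil\log_2(2z_0/\eps^2)\rceil$;
\item[(c)] if $w<\infty$, the variation of $\bar F_\delta$ on each of the intervals and its value at the left endpoint; and the corresponding quantities for the negative half-line.
\end{enumerate}
Then, if $w<\infty$,
\begin{equation}\label{eq:outer}
\Big|\sum_\delta(1-t_\delta)\bar F_\delta\Big|\leq2\eps\quad\mbox{on }[z_0,\infty).
\end{equation}
Let $S$ consist of the support of $t$ and the workers $\delta^*$ of the two half-lines, where defined. Then $|S|\leq C'_\pi\eps^{-2}$, with $C'_\pi$ depending only on the prior. Put $R=R(S)$, and let $u$ be the density of $W_S^\eps$. It satisfies \eqref{eq:feas} for all $\delta\in S$.

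\paragraph{Step 2: intervals of length $w$ carry little mass.} For $l\geq z_0$, the right side of \eqref{eq:feas} is at most $(1+\eps)c\pi_1$. For $l<z_0<z$ we have $\kappa_\delta(z-l)\leq\kappa_\delta(z-z_0)$. So
\[
\int_{z>z_0}\kappa_\delta(z-l)u(z)\,dz\leq2c\pi_1\qquad\mbox{for all }l\in\mathbb R,\ \delta\in S.
\]
Let $0<w<\infty$, and let $K\subset(z_0,\infty)$ be an interval of length $w$. Take $\delta=\delta^*$ and integrate over the points $l$ within distance $w$ of $K$. This gives $w\vartheta(w)\int_Ku\leq6wc\pi_1$, and hence
\begin{equation}\label{eq:mass}
\int_Ku\leq6\eps c\pi_1\E_1N\leq6\eps R'.
\end{equation}
If $w=\infty$, the same argument with arbitrarily long intervals gives $\int_{z>z_0}u\leq6\eps R'$.

\paragraph{Step 3: moving mass outward.} If $w<\infty$, obtain $\tilde u$ from $u$ by shifting the part on $(z_0,\infty)$ to the right by $h$ and averaging over $h\in[0,w]$. If $w=\infty$, delete that part. Since $F$ decreases by at most $1$ on the half-line, Step 2 and Fubini's theorem give $\int F(u-\tilde u)\leq6\eps R'$.

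The new density satisfies \eqref{eq:feas} up to a factor $1+\eps$. This is clear for deletion. For a shift by $h$, put $l'=l$ if $l\leq z_0$, and $l'=\max(z_0,l-h)$ otherwise. Monotonicity gives
\[
\kappa_\delta(z-l)\leq\kappa_\delta(z-l')\ \mbox{ for }z\leq z_0,\qquad
\kappa_\delta(z+h-l)\leq\kappa_\delta(z-l')\ \mbox{ for }z>z_0 .
\]
So the left side of \eqref{eq:feas} for the shifted density at $l$ is at most the left side for $u$ at $l'$. Finally, $\pi_0e^{-l'}+\pi_1\leq(1+\eps)(\pi_0e^{-l}+\pi_1)$.

Now modify the negative half-line in the same way, and keep the name $\tilde u$. We use \eqref{eq:cell} on $[-z_0,z_0]$. Outside this interval we use \eqref{eq:outer} and the identity $\int_{z>z_0}F_\delta\tilde u=\int_{z>z_0}\bar F_\delta u$, together with their mirror images. This yields
\[
\int Fu\leq\int F\tilde u+12\eps R'\leq\int F^t\tilde u+C\eps(R+R')\leq(1+\eps)^2\sum_\delta\beta_\delta+C\eps(R+R').
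\]
On the other hand, \eqref{eq:F} and Lemma~\ref{lem:smooth} give $\int Fu\geq(1-14\eps)R-\E_\Q\,g(Y_N)$. By \eqref{eq:risk}, $(1-C\eps)R\leq(1+C\eps)R'$.

Take $\eps=(C'_\pi/k)^{1/2}$ and let $R'$ tend to $R(I)$. If this $\eps$ exceeds $1/2$, the claim is trivial. This completes the proof.

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $A>1$ solve $Ae^{-A}=c$. Then $A\geq L$, and $A$ is as large as we wish if $c_0$ is small. For $i=1,\dots,2k$, define $s_i$, $t_i$ and $\gamma_i$ by
\[
s_i=\Big(0.7+\frac{i}{200k}\Big)A,\qquad 1+e^{t_i}=e^{A-s_i},\qquad \gamma_i=c\Big(1+\frac{s_i}A\Big),
\]
and put $\gamma_0=c$. Then $0.7A<s_i\leq0.71A$ and $0<t_i<0.3A$. The pool is $I=\{0,1,\dots,2k\}$.
\begin{itemize}
\item Under $H_1$, worker $0$ reports an index $i\in\{1,\dots,2k\}$ chosen uniformly. Under $H_0$, it reports $i$ with probability $e^{-t_i}/(2k)$, and otherwise answers ``no''.
\item Worker $j\geq1$ skips the object with probability $1-c/\gamma_j$ under both hypotheses. If it does not skip, then under $H_1$ it answers ``yes''. Under $H_0$ it answers ``yes'' with probability $e^{-s_j}$ and ``no'' otherwise.
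\end{itemize}
Under $\P_1$, the ratio $l_n$ increases by $t_i$ after the report $i$ and by $s_j$ after a ``yes'' from worker $j$. It does not move after a skip. For any design, put
\[
G=\sum_{n<N}\gamma_{\delta_{n+1}}(1+e^{-l_n})\ind{\text{response $n+1$ is not a skip}}+e^{-l_N}.
\]
Worker $\delta$ answers with probability $c/\gamma_\delta$, and $\P_0(E)\geq\E_1[e^{-l_n};E]$ for $E\in\mathcal F_n$. Since $l_N\geq0$ under $\P_1$, it follows that $2\mathbf R(J,N,D)\geq\E_1G$. Equality holds for a design that stops with $D=0$ at the first ``no'' and otherwise ends with $D=1$.

Suppose that, apart from skips, the responses are the report $i$ followed by one ``yes'' from worker $j$. We have $e^{-t_i-s_i}=(c/A)(1+e^{-t_i})$, and therefore
\begin{equation}\label{eq:two}
G=v_i+\frac cA(1+e^{-t_i})\big\{e^{s_i-s_j}-1-(s_i-s_j)\big\},
\end{equation}
where
\[
v_i=2c+c\Big(1+\frac{s_i+1}A\Big)(1+e^{-t_i}).
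\]
For large $A$ we have $v_i\leq3.75c$. Every other sequence of responses has $G\geq4c$, as the following cases show.
\begin{itemize}
\item With three or more answers, the first contributes at least $2c$ and each of the others at least $c$.
\item With two answers of which the first is from a worker $j\geq1$, we have $G\geq3.4c+c$.
\item In all remaining cases $l_N\leq0.71A$, so $G\geq ce^{0.29A}/A\geq4c$.
\end{itemize}

With the full pool, query worker $0$ and then, after the report $i$, query worker $i$ until it answers. This gives $2R(I)\leq\bar v$, where $\bar v\leq3.75c$ is the average of the $v_i$.

Now let $|S|\leq k$. Under $\P_1$, generate the first report $i$ of worker $0$ in advance, whether or not the design asks for it. By the above, $G\geq v_i$ always. With probability at least $1/2$, worker $i$ is not in $S$. In that case $|s_i-s_j|\geq A/(200k)$ for every $j\in S\setminus\{0\}$. By \eqref{eq:two} and \eqref{eq:elem}, we then have $G\geq v_i+c\mu$, where
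\[
\mu=\min\Big\{\frac1{600k},\ \frac{A}{120000k^2}\Big\}<\frac14 .
\]
Thus $2R(S)\geq\bar v+c\mu/2$, and $\rho_k\geq\mu/8$. Since $A\geq L$, this completes the proof.

\subsection{Proof of Theorem~\ref{thm:coin}}

Fix an integer $d\geq2$ with $6/d\leq\eta$, and put $r=d+1$. In this section $k$ is large, and constants may depend on $d$ but not on $k$ or $c$. Let
\[
b=\lceil k^{1/d}\log^3k\rceil,\qquad n=b^d,\qquad U=\log^2b,\qquad B=2rU .
\]
A quantity is \emph{negligible} if it is $O(b^{-j})$ for every fixed $j$.

\paragraph{Step 1: the tree.} Each worker has a level $t\in\{1,\dots,r\}$, an integer \emph{weight} $a$, an integer \emph{penalty} $P$ and a \emph{trim} $v\in[-B,B]$. Put
\[
M_t=(r+1)^{r+1}+(r+1)^t,\qquad A=8rn\sum_{t=1}^rM_t .
\]
For $t\leq d$ and $0\leq i<b^t$ there is a worker $(t,i)$ with
\[
a=8rnM_t+i,\qquad P=P_t(i):=b^{d-t}i(i+1)-i,\qquad v=-B+\frac{2B}{b-1}(i\bmod b).
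\]
For $t<d$, the children of $(t,i)$ are $(t+1,bi),\dots,(t+1,bi+b-1)$. The workers of level $1$ are the children of a root.

For $0\leq\ell<n$, let $i_t(\ell)=\lfloor\ell/b^{d-t}\rfloor$. There are $b^2$ workers of level $r$ attached to $\ell$. Their trims are equally spaced in $[-B,B]$, and they all have
\[
a=8rnM_r-\sum_{t\leq d}i_t(\ell),\qquad P=-\sum_{t\leq d}P_t(i_t(\ell)).
\]
A \emph{branch} consists of the workers $(t,i_t(\ell))$, $t\leq d$, together with one worker of level $r$ attached to $\ell$. A branch has total weight $A$ and total penalty $0$, and it is determined by its worker of level $r$. Put $\Gamma=3r^2n^2$.

\begin{lemma}\label{lem:tree}
Every weight is at least $A/(3r)$. If a multiset of workers has total weight at most $A$ and is not a branch, then the sum of $\Gamma a-P$ over it is at most $\Gamma A-1$.
\end{lemma}

\paragraph{Step 2: the workers and the prior.} Define
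\[
s_\delta=b(\Gamma a_\delta-P_\delta)+v_\delta,\qquad \gamma_\delta=ba_\delta+v_\delta+b^{-2}v_\delta^2,\qquad p_\delta=e^{-b}/\gamma_\delta,
\]
and let $\tau^\delta_{11}=p_\delta$ and $\tau^\delta_{00}=1-p_\delta e^{-s_\delta}$. Put
\[
\Omega=b\Gamma A,\qquad \kappa=ce^b,\qquad \pi_0/\pi_1=\kappa e^\Omega .
\]
Each $s_\delta$ is of exact order $\Omega$, and each $\gamma_\delta$ is of exact order $bn$. Since $\Omega=O(bn^3)=o(k^4)$ and $L\geq k^4$, we have $\pi_0/\pi_1\leq\sqrt c$ and $1/\kappa\geq e^b$.

Call the label $1$ a \emph{success}, and put $h_\delta=-\log(1-p_\delta)\leq e^{-b}$. A success increases the log-likelihood ratio by $s_\delta$. By the convexity of $-\log(1-x)$, a failure decreases it by an amount between $(1-e^{-b})h_\delta$ and $h_\delta$.

Under $\P_1$, we generate the responses from independent standard exponential variables $\xi_1,\xi_2,\dots$. The $t$-th success occurs at the first query for which the sum of the $h_\delta$ since the previous success exceeds $\xi_t$. Let $\xi'_t$ be the same sum without the successful query, so that $\xi_t-e^{-b}\leq\xi_t'\leq\xi_t$. The event $E=\{\xi_1,\dots,\xi_r\leq U\}$ fails with negligible probability.

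\paragraph{Step 3: an orthogonality relation.} Given a design, let $v_t$ be the trim of the worker who gives the $t$-th success, with $v_t=0$ if there is no such success. It is a function of $\xi_1,\dots,\xi_t$ and the design's own randomization. Below, sums without limits run over $1\leq t\leq r$. Put
\[
\hat v_t=v_t\ \ (t\leq d),\qquad \hat v_r=\sum\xi_t-\sum_{t\leq d}v_t,\qquad v_t^*=1+\sum_{i\leq t}\frac{\xi_i-1}{r-i+1}.
\]
The sequence $v^*$ is a martingale, $\hat v$ is adapted, and $\sum\hat v_t=\sum v^*_t=\sum\xi_t$. Hence
\[
\E_1\sum v_t^*(\hat v_t-v_t^*)=\E_1\Big[v^*_r\sum(\hat v_t-v_t^*)\Big]=0.
\]
So the random variable $\hat G=1+\sum\xi_t+b^{-2}\sum\hat v_t^2$ satisfies
\begin{equation}\label{eq:orth}
\E_1\hat G=G^*+b^{-2}\,\E_1\sum(\hat v_t-v_t^*)^2,\qquad G^*:=1+r+b^{-2}\,\E_1\sum(v_t^*)^2 .
\end{equation}

\paragraph{Step 4: any $k$ workers.} Let $|S|\leq k$, and consider a design that uses only $S$. Since $c=\kappa\gamma_\delta p_\delta$, the cost $c\E_1N$ equals $\kappa$ times the expected sum of $\gamma_\delta$ over the successes. The Bayes probability of error is at least $\E_1\min(\pi_1,\pi_0e^{-l_N})$. Therefore
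\[
\frac{\mathbf R(J,N,D)}{\pi_1\kappa}\geq bA+\E_1G,\qquad
G:=\sum_{\rm successes}\gamma_\delta-bA+\min\{1/\kappa,\ e^{\Omega-l_N}\}.
\]
Always $G\geq-bA$. Let $\mathcal B$ be the event that the multiset of successful workers is a branch.

Off $\mathcal B$ we have $G\geq b/2$. To see this, suppose first that the total weight is at least $A+1$. By Lemma~\ref{lem:tree}, $\gamma_\delta\geq a_\delta(b-3rB/A)$. So the sum of the $\gamma_\delta$ is at least $bA+b-6rB$. Suppose next that the total weight is at most $A$. Then there are at most $3r$ successes, and Lemma~\ref{lem:tree} gives $l_N\leq\Omega-b+3rB$. Hence $G\geq e^{b/2}-bA$.

On $\mathcal B\cap E$ there are exactly $r$ successes. Put $z=\sum\xi_t-\sum v_t=\hat v_r-v_r$, which is $O(U)$. We have $\Omega-l_N\geq z-O(Ue^{-b})$. So, up to a negligible term, $G$ is at least
\[
\sum v_t+b^{-2}\sum v_t^2+e^z\ \geq\ \hat G-2b^{-2}|\hat v_rz|+(e^z-1-z)\ \geq\ \hat G-O(B^2/b^4).
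\]
The last step follows from \eqref{eq:elem} and $\hat v_r=O(B)$.

On $E$ we have $\hat G=O(B)$. Combining the two cases gives $G\geq\hat G+\mathbf 1_{\mathcal B^c}-O(B^2/b^4)$ on $E$. Off $E$ we use $G\geq-bA$. The resulting error in expectation is negligible, by the Cauchy--Schwarz inequality.

The set $S$ contains at most $k$ branches. So on $\mathcal B$ the vector $(v_1,\dots,v_d)$ lies in a nonrandom set $\mathcal V\subset\mathbb R^d$ of at most $r!\,k$ points. By \eqref{eq:orth},
\[
\E_1G\geq G^*+b^{-2}\,\E_1\min\big\{1,\ \mathrm{dist}^2\big((v_1^*,\dots,v_d^*),\mathcal V\big)\big\}-O(B^2/b^4).
\]
The vector $(v_1^*,\dots,v_d^*)$ is an invertible affine image of $(\xi_1,\dots,\xi_d)$, so it has a bounded density. Hence there is $c_d\in(0,1)$ such that the balls of radius $c_dk^{-1/d}$ around the points of $\mathcal V$ have total probability at most $1/2$. We conclude that
\begin{equation}\label{eq:coinlow}
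\frac{R(S)}{\pi_1\kappa}\geq bA+G^*+\tfrac12c_d^2\,b^{-2}k^{-2/d}-O(B^2/b^4).
\end{equation}

\paragraph{Step 5: the full pool.} Consider a design with $r$ rounds, each of which ends at a success. During round $t$, let $\xi_t'$ denote the running sum of the $h_\delta$ over the failures of that round.
\begin{itemize}
\item In round $t\leq d$, query a child of the last successful worker, or of the root if $t=1$. Choose the child whose trim is nearest to $v_t^*$ evaluated at $(\xi_1',\dots,\xi_t')$.
\item In round $r$, query the worker that completes the branch and whose trim is nearest to $\sum\xi_t'-\sum_{t\leq d}v_t$. After the success, stop with $D=1$.
\item If $\xi'_t$ ever exceeds $U$, discard the data. Then run an SPRT with one fixed worker and boundaries $-L$ and $\Omega+b$ for the log-likelihood ratio.
\end{itemize}
For this design, define $v_t$ from the successes in the rounds only.

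We first show that the SPRT is negligible on the scale $\pi_1\kappa$. Its error probabilities are at most $e^{-\Omega-b}$ under $H_0$ and $c$ under $H_1$. Together they contribute at most $2e^{-b}\pi_1\kappa$ to the risk. The Kullback--Leibler numbers of its worker are at least $p_\delta s_\delta/2$ under $H_1$ and $p_\delta/2$ under $H_0$. By Wald's identity, its expected cost is $O(\kappa bn)$ under $H_1$ and $O(\kappa bnL)$ under $H_0$. Under $H_1$ it is run only off $E$. Under $H_0$, its cost and the cost $O(\kappa bnU)$ of the rounds are multiplied by $\pi_0\leq\pi_1\sqrt c$. All these contributions are negligible.

If the rounds are completed, then $z'=\sum\xi_t'-\sum v_t$ is $O(B/b^2)$, and $\Omega-l_N\leq z'$. The remaining risk, divided by $\pi_1\kappa$, is therefore at most
\[
bA+\E_1\Big[\sum v_t+b^{-2}\sum v_t^2+e^{z'};\ E\Big]
\]
plus a negligible term. On $E$ we have
\[
\sum v_t+e^{z'}\leq1+\sum\xi_t+O(B^2/b^4),\qquad v_r^2=\hat v_r^2+O(B^2/b^2).
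\]
So the integrand is at most $\hat G+O(B^2/b^4)$. On $E$ we also have $\hat v_t-v_t^*=O(B/b)$ for all $t\leq r$. By \eqref{eq:orth},
\begin{equation}\label{eq:coinup}
\frac{R(I)}{\pi_1\kappa}\leq bA+G^*+O(B^2/b^4).
\end{equation}

Finally, $B/b=o(k^{-1/d})$ and $bA=O(b^{d+1})$. Comparing \eqref{eq:coinlow} with \eqref{eq:coinup}, we find that $\rho_k$ is at least a positive constant times $k^{-2/d}b^{-d-3}$. This is $k^{-1-5/d}$ divided by a power of $\log k$, so $\rho_k\geq k^{-1-6/d}$ for large $k$. The proof is complete.

\section{Proof of Supporting Lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:value}}

The function $W=W_S$ is an infimum of nonnegative linear functions. So it is concave, homogeneous and nondecreasing in each argument. Stopping at once gives $0\leq W\leq g$, which implies that $W$ is continuous on the closed quadrant.

By compactness, for any $\eta>0$ there are finitely many designs such that, at every $(x,y)$, the best of them is within $\eta(x+y)$ of $W(x,y)$. Query $\delta\in S$ once, and continue with the best of these designs for the updated state. This gives
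\[
W(x,y)\leq\chi(x,y)+\int W(xf_{0,\delta},yf_{1,\delta})+\eta(x+y).
\]
Letting $\eta\to0$ gives $\Delta_\delta W\leq\chi$.

The function $W(1,\cdot)$ is concave and bounded, and it vanishes continuously at $0$. Its right derivative at $y$ therefore equals $\mu((y,\infty))$ for a positive measure $\mu$ on $(0,\infty)$. Integrating and using homogeneity, we get $W(x,y)=\int\min(sx,y)\,\mu(ds)$. Each $\min(sx,y)$ is a positive multiple of $\phi_{\log s}$, which gives the measure $m$. Evaluating at $(1,1)$ shows that its mass is $R(S)$.

Every design either stops at once or pays for a response, so $W\geq\min(g,\chi)$. Hence $W=g$ when $\log(y/x)\notin\Theta$. Since $g$ is linear on each side of $\Theta$, the measure $m$ has no mass outside $\Theta$.

\subsection{Proof of Lemma~\ref{lem:smooth}}

Let $\psi$ be the density of $w$ plus the sum of $q+1$ independent uniform variables on $[0,\omega]$, where $\omega=6w/(q+1)$. It is supported on $[w,7w]$. Define
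\[
p_1(h)=\alpha\,\psi(|h|)\min(1,e^h),\qquad p_0(h)=p_1(-h)=e^{-h}p_1(h),
\]
where $\alpha\in[1/2,1]$ is chosen so that both are probability densities on $\mathbb R$. They describe the auxiliary observation. Put
\[
W^w(x,y)=\int W\big(xp_0(h),\,yp_1(h)\big)\,dh .
\]

\emph{Part (i).} Concavity and homogeneity give $W^w\leq W$. For $\delta\in S$,
\[
\Delta_\delta W^w(x,y)=\int\Delta_\delta W(xp_0,yp_1)\,dh\leq\int\chi(xp_0,yp_1)\,dh=\chi(x,y).
\]

\emph{Part (ii).} Consider the difference $\phi_z(x,y)-\int\phi_z(xp_0,yp_1)\,dh$. If $|z-l|>7w$, all the points involved lie on one side of the ray $y=e^zx$, and the difference is zero. In any case it is at most
\[
\phi_z(x,y)\Big(1-\int\min(p_0,p_1)\Big)\leq2(1-e^{-7w})\leq14\min(1,w).
\]
Integrating against $m$ proves (ii).

\emph{Part (iii).} As a function of $(x,y)$, the quantity $\phi_z(xp_0(h),yp_1(h))$ equals $\phi_{z-h}(x,y)$ times the constant $\phi_z(p_0(h),p_1(h))$. So $W^w=\int\phi_v\,u(v)\,dv$, with
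\[
u(v)=\int\phi_z\big(p_0(z-v),\,p_1(z-v)\big)\,m(dz).
\]
This proves the claim about the support. For $v\geq0$ the integrand equals $e^{z_-}p_1(z-v)$, and hence
\begin{equation}\label{eq:u}
u(v)=\alpha\int\psi(z-v)\,m(dz)+\alpha\int e^{z_+-v}\,\psi(v-z)\,m(dz).
\end{equation}

The derivative $\psi^{(q-1)}$ is Lipschitz with constant $2^q\omega^{-q-1}$. So on any interval of length $w$, the function $\psi$ differs from its Taylor polynomial of degree $q-1$ at the midpoint by at most
\[
\frac{(w/2)^q\,2^q}{q!\,\omega^{q+1}}=\frac{(q+1)^{q+1}}{6^{q+1}\,q!\,w}\leq\frac{(q+1)(e/6)^{q+1}}{w}\leq\frac{C2^{-q}}w .
\]
Take a cell $[v_0,v_0+w)$ with $v_0\geq0$. On this cell, only points $z\leq v_0$ contribute to the second integral in \eqref{eq:u}, and for them $e^{z_+-v}\leq1$. Restrict that integral to these points. Then, for each $z$, replace $\psi(z-v)$ and $\psi(v-z)$ by their Taylor polynomials in $v$. The result agrees on the cell with a member of $\mathcal P_q$, and it is within $C2^{-q}R(S)/w$ of $u$. Cells in the negative half-line are handled by symmetry.

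\subsection{Proof of Lemma~\ref{lem:fill}}

We define the events $\{\sigma'=n<N\}$ by induction on $n$. For a cell $K$, let $E_{n,K}$ be the event that $\sigma\leq n<N$, that $\sigma'$ has not occurred before time $n$, and that $l_n\in K$. Let
\[
\lambda_{n,K}=\lambda-\Q(\sigma'<\min(n,N),\ l_{\sigma'}\in K)
\]
be the unused capacity of $K$. If $\Q(E_{n,K})>0$, then on $E_{n,K}$ set $\sigma'=n$ with probability $\min\{1,\lambda_{n,K}/\Q(E_{n,K})\}$, using fresh independent randomization. Set $\sigma'=N$ if it has not occurred earlier.

By construction no capacity is exceeded. If $\sigma'>n$ on a part of $E_{n,K}$ of positive probability, then the capacity of $K$ is used up by time $n$. So equality holds for $K$.

\subsection{Proof of Lemma~\ref{lem:tree}}

Put $M_0=(r+1)^{r+1}$, so that $M_0\leq M_t\leq2M_0$ for $1\leq t\leq r$. A weight of level $t$ differs from $8rnM_t$ by at most $\sum_{j\leq d}b^j\leq2n$. So it is at least $\frac23\cdot8rnM_0\geq A/(3r)$.

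A multiset of total weight at most $A$ therefore has at most $3r$ members. Each penalty is at most $dn^2$ in absolute value, so the total penalty is at least $-(\Gamma-1)$. This proves the claim when the total weight is at most $A-1$.

Suppose that the total weight equals $A$, and let $N_t$ be the number of members of level $t$. The deviations of the weights from $8rnM_t$ add up to at most $6rn$ in absolute value. Hence $\sum N_tM_t=\sum M_t$. The right side is less than $(r+1)M_0$, so $\sum N_t\leq r$. Comparing digits in base $r+1$ now gives $N_t=1$ for every $t$.

Thus the multiset consists of workers $(t,i_t)$, $t\leq d$, and one worker attached to some $\ell$, with $\sum_{t\leq d}i_t=\sum_{t\leq d}i_t(\ell)$. Its total penalty is
\[
\sum_{t\leq d}\Big[\{P_t(i_t)-2\ell i_t\}-\{P_t(i_t(\ell))-2\ell\,i_t(\ell)\}\Big].
\]
When $i$ increases by one, $P_t(i)-2\ell i$ changes by $2\{(i+1)b^{d-t}-\ell\}-1$. This is an odd integer, and it is negative exactly when $i<i_t(\ell)$. So each bracket is nonnegative, and it is at least $1$ unless $i_t=i_t(\ell)$. If the multiset is not a branch, its total penalty is therefore at least $1$, which proves the claim.

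\end{document}
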